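\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\bit}{bit}

\title[Analyticity, waves and DNN]{Deep neural networks applied to dispersive models in high dimension: Only analytic nonlinearities are tractable}
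\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the Lipschitz nonlinearities for which deep neural networks approximate semilinear waves without the curse of dimensionality. The data are small trigonometric polynomials, so that one hidden layer approximates their free evolution at polynomial cost. Assuming that exponentially hard local one-way functions exist, we prove that networks of polynomial size approximate the nonlinear wave inside the light cone, in all dimensions, if and only if the nonlinearity is real analytic at the origin, that is, if and only if it comes from a branching mechanism. The same characterization holds for the nonlinear Schr\"odinger equation. For waves with large data only affine nonlinearities remain, and the sine-Gordon equation requires size exponential in the dimension. The lower bounds hold at every depth. They follow from an unconditional inequality relating the Chebyshev coefficients of the nonlinearity, the size of the network, and the circuit complexity of inverting Boolean maps.
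\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{High-dimensional PDEs and DNNs}

A family of PDEs is said to be approximated by deep neural networks (DNNs) without the curse of dimensionality if accuracy $\varepsilon$ in dimension $d$ is reached with size polynomial in $d$ and $1/\varepsilon$. For parabolic equations this is well understood. After the linear theory of \cite{GHJW23}, Hutzenthaler, Jentzen, Kruse and Nguyen \cite{HJKN20} proved it for the heat equation with an \emph{arbitrary Lipschitz} nonlinearity; see \cite{MS26} for a recent extension. A second approach starts from data with summable Fourier transform, following Barron \cite{Bar93}, and studies whether the equation propagates such bounds \cite{EW20,MLLR22}.

\medskip

For waves, the probabilistic representations of Bakhtin and Mueller \cite{BM09}, Henry-Labord\`ere and Touzi \cite{HLT21}, and Chan and Privault \cite{CP26} use branching processes. They require $d\le3$ and a nonlinearity given by a power series. Mu\~noz and Valenzuela \cite{MV24} used the representation of \cite{HLT21} to derive DNN bounds inside the light cone for the nonlinearities $c(t,x)u^p$, with $p$ an integer, $d\le 3$, and small data or short time. They proposed branching as the basis for a DNN theory of dispersive equations. They left open more general nonlinearities, the Schr\"odinger equation, and the cost of approximation for large $d$.

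\medskip

The parabolic theory suggests that power series and smallness are limitations of the branching method, which a better construction would remove. We show that for waves in high dimension both are necessary, for networks of any depth, under a standard hypothesis from cryptography.

\medskip

The lower bounds that we know are of a different kind. They concern shallow networks \cite{GIJK21}, weights that depend continuously on a parabolic equation \cite{Sch26}, or the running time of algorithms that receive a network as input \cite{FGZ25}. None of them excludes the existence of a small deep network for a given solution. Our closest predecessor is in harmonic analysis. By the theorem of Helson, Kahane, Katznelson and Rudin \cite{HKKR59}, only analytic functions operate on absolutely convergent Fourier series. Bhimani and Ratnakumar \cite{BR16} proved a version for modulation spaces, motivated by dispersive equations. These results say that a certain norm becomes infinite, which is no obstacle for a deep network: composing a network with a Lipschitz function is cheap. We show that dispersion converts this failure into a lower bound for deep networks.

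\subsection{Setting}

Let $d\in\N$ be arbitrary. We consider
\begin{equation}\label{NLW}
\begin{cases}
\partial_{tt}u-\Delta u=F(u) & \hbox{in } [0,\infty)\times\R^d,\\
u(0,\cdot)=f_1,\quad \partial_tu(0,\cdot)=f_2 & \hbox{in }\R^d.
\end{cases}
\end{equation}
Throughout, $F:\R\to\R$ does not depend on $d$, and for some $L\ge1$,
\begin{equation}\label{Lip}
|F(0)|\le L,\qquad |F(s)-F(s')|\le L|s-s'|.
\end{equation}
Solutions are therefore global, and blow-up plays no role in what follows. Examples are the Klein--Gordon and sine-Gordon equations, and the powers $\pm|u|^{p-1}u$, $p>1$, modified for large $|u|$.

The data belong to the class of real trigonometric polynomials of frequency at most $K\ge1$ and amplitude at most $R>0$,
\[
\cA_d(K,R):=\Big\{f=\sum_{\xi\in\Z^d,\ |\xi|\le K}\hat f(\xi)e^{i\xi\cdot x}\ :\ f\hbox{ real},\ \sum_\xi|\hat f(\xi)|\le R\Big\}.
\]
These functions, and the free waves issued from them, are uniformly approximated on cubes by networks with one hidden layer and polynomial size (Lemma \ref{lem:shallow}). Any obstruction must therefore come from $F$. Under Assumptions \ref{ass}(b) below, we obtain the following classification:
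\[
\begin{aligned}
\hbox{polynomial size for small data}&\iff F\hbox{ is real analytic near }0,\\
\hbox{polynomial size for large data}&\iff F\hbox{ is affine}.
\end{aligned}
\]
The precise statements are in Section \ref{sec:main}. The implications from right to left are unconditional and use classical tools. The contribution of this paper is the converse.

\section{Representation of waves}

\subsection{Duhamel's formula in arbitrary dimension}

Let $\T^d=(\R/2\pi\Z)^d$ carry its Haar probability measure, and let $\|\cdot\|$ denote the norm of $L^2(\T^d)$ and of operators on it. For a bounded set $\Omega\subset\R^d$ of positive volume we write
\[
\|g\|_\Omega^2:=\frac1{|\Omega|}\int_\Omega|g|^2dx .
\]
Let $|D|=\sqrt{-\Delta}$ and $S(t)=\sin(t|D|)/|D|$, and let $\Pi g=g-\int_{\T^d}g$. By Parseval's identity,
\begin{equation}\label{Sbounds}
\|S(t)\|\le|t|,\qquad \|S(t)-S(t')\|\le|t-t'|,\qquad \|S(t)\Pi\|\le1 .
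\end{equation}
The solution of \eqref{NLW} is the unique $u\in C([0,\infty);L^2(\T^d))$ with
\begin{equation}\label{Duhamel}
u(t)=\cos(t|D|)f_1+S(t)f_2+\int_0^tS(t-s)F(u(s))\,ds .
\end{equation}
Existence and uniqueness follow from Picard iteration. Gr\"onwall's inequality gives, with a constant independent of $d$,
\begin{equation}\label{apriori}
\|u(t)\|\le C_{L,T}\,(1+\|f_1\|+\|f_2\|),\qquad 0\le t\le T .
\end{equation}

\subsection{The Wiener algebra}

Let $A(\T^d)$ be the space of functions with $\|f\|_A:=\sum_\xi|\hat f(\xi)|<\infty$, and put $[f]:=\sum_\xi|\xi||\hat f(\xi)|$. Then $\|f\|_\infty\le\|f\|_A$, $\|\nabla f\|_\infty\le[f]$, and
\begin{equation}\label{algebra}
\|fg\|_A\le\|f\|_A\|g\|_A,\qquad [fg]\le[f]\,\|g\|_A+\|f\|_A\,[g].
\end{equation}
Summing the exponential series, we obtain
\begin{equation}\label{expA}
\|e^{ig}\|_A\le e^{\|g\|_A},\qquad [e^{ig}]\le[g]\,e^{\|g\|_A}.
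\end{equation}
Removing from $f$ all frequencies $|\xi|>K$ changes it by at most $[f]/K$ in the uniform norm.

\section{Nonlinear waves: branching and higher harmonics}

A branching mechanism with constant coefficients \cite{HLT21,MV24} is an expansion $F(u)=\sum_{j\ge0}q_jb_ju^j$ with positive radius of convergence, where $(q_j)$ is the law of the number of offspring of a particle. It exists exactly when $F$ is real analytic near $0$. We shall detect this property through the harmonics that $F$ generates from a pure oscillation.

\begin{definition}[Chebyshev coefficients]
For $\rho>0$ and $n\ge0$, let
\[
c_n(\rho):=\frac1{2\pi}\int_0^{2\pi}F(\rho\cos\phi)\,e^{-in\phi}\,d\phi .
\]
\end{definition}

A translation in $\phi$ shows that, for $n\ge1$ and every real function $G$,
\begin{equation}\label{harmonic}
c_n(\rho)\,e^{iG}=\frac1{2\pi}\int_0^{2\pi}F\Big(\rho\cos\Big(\phi+\frac Gn\Big)\Big)e^{-in\phi}\,d\phi .
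\end{equation}

\begin{remark}[On the meaning of \eqref{harmonic}]
If $\|G\|_A\le n$, the argument of $F$ has Wiener norm at most $e\rho$, by \eqref{expA}. Thus $F$ produces the large phase $G$ out of small data, with strength $c_n(\rho)$. This device comes from the theory of operating functions \cite{HKKR59}.
\end{remark}

\begin{lemma}\label{lem:cheb}
The following hold.
\begin{enumerate}
\item[(i)] If $c_n(\rho)=O(e^{-\gamma n})$ for some $\gamma>0$, then $F$ is real analytic on $(-\rho,\rho)$.
\item[(ii)] If $c_n(\rho)=O(n^{-s})$ for every $s$, then $F$ is $C^\infty$ on $(-\rho,\rho)$.
\item[(iii)] If $F$ is not affine, then for every large $N\in\N$ there is $n\ge N$ with $|c_n(N^2)|\ge N^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), the even periodic function $F(\rho\cos\phi)$ is analytic, respectively smooth. It suffices to compose it with $\phi=\arccos(s/\rho)$.

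For (iii), put $\rho=N^2$ and $c_n=c_n(\rho)$. Parseval's identity gives $\sum n^2|c_n|^2\le L^2\rho^2$. Hence $F(s)=c_0+2\sum_{n\ge1}c_n\cos(n\arccos(s/\rho))$ on $[-\rho,\rho]$, with absolute convergence. On $[-\rho/2,\rho/2]$ the $n$-th cosine has second derivative at most $Cn^2\rho^{-2}$. Since $F$ is continuous and not affine, there are $s,b$ with $\Delta_0:=|F(s+b)-2F(s)+F(s-b)|>0$. For large $N$,
\[
\Delta_0\le\frac{Cb^2}{\rho^2}\sum_{n<N}n^2|c_n|+8\sum_{N\le n\le N^5}|c_n|+8\sum_{n>N^5}|c_n| .
\]
By Cauchy--Schwarz, the first and third terms are $O(N^{-1/2})$. If the conclusion fails, the second is at most $8/N$. This is impossible for large $N$.
\end{proof}

\section{Main results}\label{sec:main}

We use ReLU networks $\Phi$ of arbitrary depth, with realization $\cR(\Phi)$. The quantity $\size(\Phi)$ is the number of nonzero parameters, plus the number of hidden layers, plus the logarithm of the largest weight (Definition \ref{def:size}). The error is measured on $\Omega_t$, which denotes either the section $B(0,t)$ of the light cone, as in \cite{MV24}, or the cube $[0,1]^d$, as in \cite{HJKN20}. All results on waves hold for both choices.

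\begin{definition}[Tractability]\label{def:tract}
Equation \eqref{NLW} is \emph{tractable for small data} if there are $r,B>0$ and $0<T_0<T$ with the following property. For all $d\in\N$, $K\ge1$, $f_1,f_2\in\cA_d(K,r)$, $t\in[T_0,T]$ and $\varepsilon\in(0,1]$, some network $\Phi$ satisfies
\[
\|u(t)-\cR(\Phi)\|_{\Omega_t}\le\varepsilon,\qquad \size(\Phi)\le B\,(dK/\varepsilon)^B .
\]
It is \emph{tractable for large data} if, for some $B,T_0,T$, the same holds for all $R\ge1$ and $f_1,f_2\in\cA_d(K,R)$, with $\size(\Phi)\le B(dKR/\varepsilon)^B$.
\end{definition}

Only the existence of $\Phi$ is required. It may depend in any way on the data and on $t$, and the interval $[T_0,T]$ may be as short as one wishes.

\medskip

Superpolynomial lower bounds for networks of unrestricted depth run into open problems of circuit complexity \cite{VRPS21}, so we need a hypothesis. A map $h:\{0,1\}^m\to\{0,1\}^l$ is \emph{$\kappa$-local} if each output bit depends on at most $\kappa$ input bits. Let $\Inv(h)$ be the least size of a Boolean circuit of fan-in two that, given $h(z)$, returns a preimage of $h(z)$ for at least a fraction $1/(32m)$ of all $z$.

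\begin{assumptions}[Local one-way functions]\label{ass}
We use two hypotheses. Each asserts that there are $\kappa,a\in\N$ and $\kappa$-local maps $h_m:\{0,1\}^m\to\{0,1\}^{l_m}$, for all large $m$, with the stated property.
\begin{enumerate}
\item[(a)] Polynomial hardness: $l_m\le m^a$, and $m^{-s}\Inv(h_m)\to\infty$ for every $s$.
\item[(b)] Exponential hardness: $l_m\le am$, and $\Inv(h_m)\ge2^{\gamma m}$ for some $\gamma>0$.
\end{enumerate}
\end{assumptions}

\begin{remark}
Clearly (b) implies (a). By \cite{AIK06}, (a) holds if some function computable in logarithmic depth is one-way against polynomial-size circuits, for instance if factoring is hard on average for such circuits. Hypothesis (b) is the exponential hardness conjectured for Goldreich's function \cite{Gol00}, here against circuits; see \cite{App15,App17}. Related hypotheses are used in learning theory \cite{DV21}.
\end{remark}

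\begin{theorem}[Small data]\label{MT1}
Let $F$ satisfy \eqref{Lip}.
\begin{enumerate}
\item If $F$ is real analytic near $0$, then \eqref{NLW} is tractable for small data. Moreover, one hidden layer suffices, all $t\in[0,T]$ are allowed, and the error is uniform on $[-1,1]^d$.
\item Under Assumptions \ref{ass}(b), if \eqref{NLW} is tractable for small data, then $F$ is real analytic near $0$.
\item Under Assumptions \ref{ass}(a), if \eqref{NLW} is tractable for small data, then $F$ is $C^\infty$ near $0$.
\end{enumerate}
\end{theorem}

For example, let $F(u)=\pm|u|^{p-1}u$ near $0$, with $p>1$. Under (a), the equation is tractable for small data if and only if $p$ is an odd integer. Under (b), adding the flat term $e^{-1/u^2}$ to an analytic $F$ destroys tractability. Under (b) it also follows that depth does not enlarge the class of tractable equations: when deep networks succeed, so does one hidden layer, possibly with other values of $r$ and $T$.

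\begin{theorem}[Large data and exponential lower bounds]\label{MT2}
Let $F$ satisfy \eqref{Lip}, let $0<T_0<T$, and suppose Assumptions \ref{ass}(b).
\begin{enumerate}
\item If $F$ is not affine, there are $c,C>0$ such that for every large $d$ one can find $f_1,f_2\in\cA_d(d^C,d^3)$ and $t\in[T_0,T]$ for which
\[
\|u(t)-\cR(\Phi)\|_{\Omega_t}\le d^{-C}\quad\Longrightarrow\quad\size(\Phi)\ge2^{cd}.
\]
\item If $F$ is not $C^\infty$ on any neighborhood of $0$, and $r>0$, the same holds for infinitely many $d$ with $f_1,f_2\in\cA_d(d^C,r)$.
\end{enumerate}
Under Assumptions \ref{ass}(a) alone, both statements hold with $2^{cd}$ replaced by a superpolynomial function of $d$, and \eqref{NLW} is tractable for large data if and only if $F$ is affine.
\end{theorem}

In \cite{MV24}, smallness is motivated by blow-up. The case $F(u)=-\sin u$ shows that in high dimension a restriction on the amplitude is needed even when $F$ is entire and all solutions are global.

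\medskip

Next consider, for a Lipschitz function $F:\mathbb C\to\mathbb C$, the equation
\begin{equation}\label{NLS}
i\partial_tu+\Delta u=F(u),\qquad u(0,\cdot)=f .
\end{equation}
Tractability for small data is defined as before, with $\operatorname{Re}f,\operatorname{Im}f\in\cA_d(K,r)$, times $t\in[0,T]$, the domain $[0,1]^d$, and one network for each of $\operatorname{Re}u(t)$ and $\operatorname{Im}u(t)$.

\begin{theorem}[Schr\"odinger equation]\label{MT3}
The three statements of Theorem \ref{MT1} hold for \eqref{NLS}, with $F$ regarded as a function of two real variables.
\end{theorem}

The lower bounds for waves all come from the next result, which uses no unproved hypothesis.

\begin{theorem}[Networks for waves invert local maps]\label{MT4}
There are an absolute constant $C_0$, and constants $C_\kappa$ and $X_0=X_0(L,T_0,T,\kappa)\ge2$, with the following property. Let $h:\{0,1\}^m\to\{0,1\}^l$ be $\kappa$-local, let $\delta\in(0,\frac14]$ and $\rho>0$, and let $d,n,X$ be integers with $c_n(\rho)\ne0$ and
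\begin{equation}\label{conditions}
\begin{gathered}
d\ge2m+l+2,\qquad n\ge C_\kappa\,d\log^{\kappa+1}(1/\delta),\\
X\ge\max\big\{X_0,\ (d/\delta)^3,\ e^{4\delta d},\ \rho,\ \rho^{-1},\ |c_n(\rho)|^{-1}\big\}.
\end{gathered}
\end{equation}
Then there are $f_1,f_2\in\cA_d(X^{28},e\rho)$ and $t\in[T_0,T]$ such that, for every network $\Phi$,
\[
\|u(t)-\cR(\Phi)\|_{\Omega_t}\le X^{-85}\quad\Longrightarrow\quad\Inv(h)\le\big(X\size(\Phi)\big)^{C_0}.
\]
\end{theorem}

The proofs are organized as follows. Appendix \ref{sec:DNN} collects three facts on networks, and Appendix \ref{sec:analytic} treats analytic $F$. In Appendix \ref{sec:extract} we compare a wave with a copy whose nonlinearity is switched on slightly later. Their difference is close to a \emph{free} wave with velocity $F(f)$. Combining such differences by means of \eqref{harmonic}, we obtain $e^{i\frac\pi2\Delta}e^{iG}$ whenever $\|G\|_A\le n$, at a price polynomial in $1/|c_n(\rho)|$. In Appendix \ref{sec:talbot} we construct a phase $G$ for which this function inverts $h$. For fixed $\delta$ its Wiener norm is \emph{linear} in $d$, and this is why exponential hardness forces exponential decay of $c_n(\rho)$. Appendix \ref{sec:lower} concludes the proofs for waves, and Appendix \ref{sec:NLS} treats \eqref{NLS}.

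\medskip

Several questions remain open. Our hard data have frequency growing with $d$, and we do not know which $F$ are tractable when $K$ is bounded. We find a hard time in every interval, but we cannot prescribe it. We do not treat large data for nonlinearities that are not globally Lipschitz, such as $u^3$. Finally, our notion of size allows exponentially large weights, but not arbitrary ones.

\appendix
\section*{Supplementary Material}

\section{Deep Neural Networks: definitions and three lemmas}\label{sec:DNN}

\begin{definition}[Networks and their size]\label{def:size}
A network with $H\ge1$ hidden layers is a sequence $\Phi=((W_k,b_k))_{k=1}^{H+1}$ of real matrices and vectors. Its realization $\cR(\Phi):\R^d\to\R$ is the composition of the maps $x\mapsto W_kx+b_k$, with $\max\{0,\cdot\}$ applied componentwise between consecutive ones. If $\mathcal P(\Phi)$ is the number of nonzero entries and $\mathcal B(\Phi)$ is their largest modulus, we set
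\[
\size(\Phi):=\mathcal P(\Phi)+H+\log_2(1+\mathcal B(\Phi)).
\]
\end{definition}

The first lemma is the sampling argument of \cite{Bar93}.

\begin{lemma}[Approximation of the data]\label{lem:shallow}
Let $K,R,\ell\ge1$, $\varepsilon\in(0,1]$ and $f\in\cA_d(K,R)$. Some network with one hidden layer and size at most $C(dKR\ell/\varepsilon)^C$ approximates $f$ within $\varepsilon$ on $[-\ell,\ell]^d$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $f\neq0$. Write $f(x)=\|f\|_A\,\E\cos(\xi\cdot x+\arg\hat f(\xi))$, where $\xi$ has law $|\hat f|/\|f\|_A$. Let $f_N$ be the empirical mean of $N$ independent samples. Both $f$ and $f_N$ are $RK$-Lipschitz, and $\T^d$ has an $\varepsilon/(8RK)$-net with at most $(C\sqrt dRK/\varepsilon)^d$ points. By Hoeffding's inequality and a union bound, $\|f-f_N\|_\infty\le\varepsilon/2$ with positive probability for some $N\le CdR^2\varepsilon^{-2}\log(2dRK/\varepsilon)$. Now replace the cosine by its piecewise linear interpolant with mesh $\varepsilon/(2R)$ on the interval $|s|\le K\ell\sqrt d+2\pi$. This takes one neuron per node and per sample.
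\end{proof}

\begin{lemma}[Restriction to a period cell]\label{lem:cell}
Let $\Omega\subset\R^d$ be bounded and convex and contain a ball of radius $r_0$. Let $\Lambda r_0\ge4\pi d^{3/2}$ and $g\in L^2(\Omega)$. Then some cube $Q=\frac{2\pi}\Lambda(\nu+[0,1)^d)\subset\overline\Omega$, with $\nu\in\Z^d$, satisfies $\|g\|_Q\le\sqrt2\,\|g\|_\Omega$.
\end{lemma}

\begin{proof}
Shrink $\Omega$ by the factor $1-\frac1{2d}$ about the center of the ball. The resulting set has at least half the volume of $\Omega$, and by convexity its $\frac{r_0}{2d}$-neighborhood lies in $\overline\Omega$. The cubes have diameter at most $\frac{r_0}{2d}$. Hence those contained in $\overline\Omega$ cover at least half of $\Omega$. Choose among them the one on which $\|g\|_Q$ is smallest.
\end{proof}

\begin{lemma}[From networks to circuits]\label{lem:round}
Let $s\ge\max\{2,d,\size(\Phi)\}$ and $x^0,x^1\in[-2^s,2^s]^d$. There is a Boolean circuit of size at most $s^C$ that, given $p\in\{0,1\}^d$, computes a dyadic number within $2^{-s}$ of $\cR(\Phi)(x_1^{p_1},\dots,x_d^{p_d})$. The constant $C$ is absolute, and the output has $O(s^2)$ digits.
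\end{lemma}

\begin{proof}
Delete the neurons with no nonzero incoming weight or bias. At most $s$ neurons remain, in at most $s+1$ layers, and all parameters have modulus at most $2^s$. Each layer amplifies values and errors by a factor $2^{O(s)}$. So all intermediate values are at most $2^{O(s^2)}$, and rounding inputs, parameters and intermediate results to $O(s^2)$ binary digits changes the output by at most $2^{-s}$. The rounded parameters and the rounded coordinates of $x^0,x^1$ are built into the circuit. It then performs $O(s)$ selections, additions, multiplications and comparisons.
\end{proof}

This is the only quantitative property of ReLU networks used in the lower bounds.

\section{Universal approximation: the analytic case}\label{sec:analytic}

We prove Theorem \ref{MT1}(1). Choose $r\le\frac18$ such that $F(s)=\sum_jb_js^j$ on $[-4r,4r]$, with radius of convergence larger than $4r$. By \eqref{algebra}, the norm $\|g\|_{A_K}:=\|g\|_A+[g]/K$ defines a Banach algebra $A_K$. On the real functions of norm at most $4r$, the map $g\mapsto F(g)$ is therefore bounded by $\sum_j|b_j|(4r)^j$ and has Lipschitz constant at most $\sum_jj|b_j|(4r)^{j-1}$.

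Data in $\cA_d(K,r)$ have $A_K$-norm at most $2r$. The operators $\cos(t|D|)$ and $S(t)$ have norms at most $1$ and $t$ on $A_K$. Hence the right-hand side of \eqref{Duhamel} is a contraction of the real ball of radius $4r$ in $C([0,T];A_K)$, for some $T\le\frac12$ depending only on $F$. Its fixed point is $u$, by uniqueness in $L^2$.

Thus $\|u(t)\|_A\le\frac12$ and $[u(t)]\le K/2$. It follows that $u(t)$ is uniformly within $\varepsilon/2$ of an element of $\cA_d(K/\varepsilon,1)$. Lemma \ref{lem:shallow} completes the proof. \qed

\section{Free waves generated by the nonlinearity}\label{sec:extract}

\subsection{Preliminaries}

For $\Lambda\in\N$, the function $u(t,x)=U(t,\Lambda x)$ solves the equation in \eqref{NLW} whenever $U$ solves
\begin{equation}\label{scaled}
\partial_{tt}U-\Lambda^2\Delta U=F(U)\qquad\hbox{on }\T^d .
\end{equation}
The propagator of \eqref{scaled} is $S_\Lambda(t)=\Lambda^{-1}S(\Lambda t)$. It satisfies the first two bounds in \eqref{Sbounds}, and the third improves to
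\begin{equation}\label{gain}
\|S_\Lambda(t)\Pi\|\le\Lambda^{-1}.
\end{equation}

\begin{lemma}[Delayed nonlinearity]\label{lem:delay}
Let $f\in\cA_d(K,R)$, $\Lambda^2\ge L(1+R)/R$ and $\sigma=\frac12(\Lambda K)^{-2}$. There are solutions $U,V$ of \eqref{scaled}, with all four initial data in $\cA_d(K,R)$, such that
\[
\Big\|\frac\Lambda\sigma\,\Pi\big(U(t)-V(t-\sigma)\big)-S(\Lambda t)\Pi F(f)\Big\|\le C_{L,T}\,\frac{1+R}\Lambda,\qquad\sigma\le t\le T .
\]
\end{lemma}

\begin{proof}
Put $M=L(1+R)\ge\|F(f)\|_\infty$, $\bar F=\int_{\T^d}F(f)$ and $v(t)=\cos(\Lambda t|D|)f$. Let $U$ have data $(f,0)$, and let $V$ have data
\[
\big(v(\sigma),\ \partial_tv(\sigma)+\sigma\bar F\big).
\]
These belong to $\cA_d(K,R)$, because $\|\partial_tv(\sigma)\|_A\le\sigma\Lambda^2K^2R=R/2$ and $\sigma|\bar F|\le R/2$. The constant $\sigma\bar F$ will cancel the zero mode, on which \eqref{gain} gives nothing.

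\medskip
\noindent{\bf Step 1: The initial layer.} Let $e_0=\sup_{0\le s\le\sigma}\|U(s)-f\|$. For $s\le\sigma$ we have $\|v(s)-f\|\le\frac12\sigma^2\Lambda^2K^2R=\sigma R/4$. Duhamel's formula gives $e_0\le\sigma R/4+\frac12\sigma^2(M+Le_0)$. Since $L\sigma^2\le1$, $\sigma\le\frac12$ and $R\le M$, it follows that $e_0\le\sigma M$.

\medskip
\noindent{\bf Step 2: The difference.} For $t\ge\sigma$ let $W(t)=U(t)-V(t-\sigma)$. The free part of $V(t-\sigma)$ is $v(t)+\sigma(t-\sigma)\bar F$, so $v(t)$ cancels and
\begin{equation}\label{Weq}
W(t)=\sigma S_\Lambda(t)\Pi F(f)+E(t)+\int_\sigma^tS_\Lambda(t-s)\big(F(U(s))-F(V(s-\sigma))\big)\,ds,
\end{equation}
where
\[
E(t)=\int_0^\sigma\big(S_\Lambda(t-s)F(U(s))-S_\Lambda(t)F(f)\big)\,ds+\sigma^2\bar F .
\]
By Step 1 and \eqref{Sbounds},
\[
\|E(t)\|\le(2+LT)\sigma^2M\le(2+LT)\,\sigma M\Lambda^{-2}.
\]
By \eqref{gain}, the first term in \eqref{Weq} has norm at most $\sigma M/\Lambda$. Gr\"onwall's inequality yields $\|W(t)\|\le C_{L,T}\,\sigma M/\Lambda$.

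\medskip
\noindent{\bf Step 3: The nonzero modes.} Apply $\Pi$ to \eqref{Weq} and use \eqref{gain} inside the integral. This gives
\[
\|\Pi W(t)-\sigma S_\Lambda(t)\Pi F(f)\|\le\|E(t)\|+\frac{LT}\Lambda\sup_{\sigma\le s\le T}\|W(s)\|\le C_{L,T}\,\sigma M\Lambda^{-2}.
\]
Multiplying by $\Lambda/\sigma$ proves the lemma.
\end{proof}

Let $\cQ:=e^{i\frac\pi2\Delta}$ be the Fourier multiplier with symbol $(-i)^{|\xi|^2}$. Writing a function of the Laplacian as a superposition of wave propagators is classical; see \cite{CGT82}. We need a version on an arbitrary long interval, with constants independent of $d$.

\begin{lemma}[From waves to $\cQ$]\label{lem:mult}
For $J\in\N$ let $w(\tau)=2\sum_{j=1}^{J^2}(-i)^j\sqrt j\,\sin(\tau\sqrt j)$. Then $|w|\le2J^3$, and for every bounded interval $I$ of positive length and every $\psi\in H^1(\T^d)$,
\[
\Big\|\frac1{|I|}\int_Iw(\tau)S(\tau)\Pi\psi\,d\tau-\Pi\cQ\psi\Big\|\le\frac{7J^4}{|I|}\|\psi\|+\frac{\|\nabla\psi\|}J .
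\]
\end{lemma}

\begin{proof}
Let $1\le j\le J^2$ and $k\ge1$ be integers. Then $\sqrt j+\sqrt k\ge2$, and $|\sqrt j-\sqrt k|\ge1/(3J)$ if $k\ne j$. The mean of $\cos(\omega\tau)$ over $I$ has modulus at most $2/(|\omega||I|)$. Hence the mean of $2\sin(\tau\sqrt j)\sin(\tau\sqrt k)$ differs from $1_{\{j=k\}}$ by at most $7J/|I|$. On the frequencies with $|\xi|^2=k$, the symbol of the averaged operator therefore differs from $(-i)^k1_{\{k\le J^2\}}$ by at most $7J^4/|I|$. The part of $\psi$ with $|\xi|>J$ has norm at most $\|\nabla\psi\|/J$.
\end{proof}

\subsection{Linear combinations of nonlinear waves}

\begin{prop}\label{prop:extract}
Let $0<T_0<T$, $n\ge1$, $c_n(\rho)\neq0$, and let $G:\T^d\to\R$ satisfy $\|G\|_A\le n$. Let
\[
X\ge\max\{[G],\rho,\rho^{-1},|c_n(\rho)|^{-1}\}
\]
be an integer, sufficiently large in terms of $L,T_0,T$, and put $\Lambda=X^{14}$. Then there are $N\le X^{27}$, times $t_k\in[T_0,T]$, complex numbers $\lambda_k$ with $\sum_{k=0}^N|\lambda_k|\le X^{83}$, and $\frac{2\pi}\Lambda$-periodic solutions $u_k$ of \eqref{NLW} with data in $\cA_d(X^{28},e\rho)$, such that
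\[
\Big\|\cQ e^{iG}-\lambda_0-\sum_{k=1}^N\lambda_k\,u_k(t_k,\cdot/\Lambda)\Big\|\le\frac1X .
\]
\end{prop}

\begin{proof}
Implicit constants depend only on $L,T_0,T$. Put $c_n=c_n(\rho)$, $R=e\rho\le3X$, $K=X^{14}$ and $J=X^3$. The function $w$ of Lemma \ref{lem:mult} then satisfies $|w|\le2X^9$.

\medskip
\noindent{\bf Step 1: The data.} By \eqref{expA}, the function $g_\phi=\rho\cos(\phi+G/n)$ satisfies $\|g_\phi\|_A\le R$ and $[g_\phi]\le3X^2$. Let $f_\phi\in\cA_d(K,R)$ be its truncation to $|\xi|\le K$, so that $\|f_\phi-g_\phi\|_\infty\le3X^{-12}$. For $\phi$ uniform in $[0,2\pi]$, identity \eqref{harmonic} gives
\begin{equation}\label{step1}
\big\|\E\big[c_n^{-1}e^{-in\phi}F(f_\phi)\big]-e^{iG}\big\|\le3LX^{-11}.
\end{equation}

\medskip
\noindent{\bf Step 2: Monte Carlo sampling.} Let $t$ be uniform in $[\frac12(T_0+T),T]$ and independent of $\phi$. Define
\[
Y=c_n^{-1}e^{-in\phi}\,w(\Lambda t)\,S(\Lambda t)\Pi F(f_\phi)\in L^2(\T^d).
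\]
We apply Lemma \ref{lem:mult} with $\psi=e^{iG}$, $\|\nabla\psi\|\le X$ and $|I|=\frac12\Lambda(T-T_0)$. Together with \eqref{step1} and \eqref{Sbounds}, it gives $\|\E Y-\Pi\cQ e^{iG}\|=O(X^{-2})$. Moreover $\|Y\|=O(X^{11})$. The average of $X^{26}$ independent copies of $Y$ thus has root mean square distance $O(X^{-2})$ from $\E Y$. Fix samples for which the distance is $O(X^{-2})$.

\medskip
\noindent{\bf Step 3: Passing to nonlinear waves.} For large $X$, Lemma \ref{lem:delay} applies to each $f_\phi$, with $\sigma=\frac12X^{-56}$, and $t-\sigma\ge T_0$. In each sample, replace $S(\Lambda t)\Pi F(f_\phi)$ by $\frac\Lambda\sigma\Pi(U(t)-V(t-\sigma))$. The average changes by $O(X^{10}\cdot X/\Lambda)=O(X^{-3})$. We obtain $N=2X^{26}$ solutions $U_k$ of \eqref{scaled} with
\[
\Big\|\Pi\Big(\cQ e^{iG}-\sum_{k=1}^N\lambda_kU_k(t_k)\Big)\Big\|=O(X^{-2}),\qquad\sum_{k=1}^N|\lambda_k|\le4X^{10}\,\frac\Lambda\sigma=8X^{80}.
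\]
Let $\lambda_0$ be the mean of the function to which $\Pi$ is applied. By \eqref{apriori}, $\lambda_0=O(X^{81})$. Finally put $u_k(t,x)=U_k(t,\Lambda x)$, whose data lie in $\cA_d(\Lambda K,R)$, and take $X$ large.
\end{proof}

\section{The Talbot effect and inversion of local maps}\label{sec:talbot}

\subsection{Preliminaries}

At rational multiples of $\pi$, the periodic Schr\"odinger flow is a finite combination of translations \cite{BK96}. For $\cQ$, this combination is a Walsh--Hadamard transform up to phases. We write $\#p$ for the number of ones in $p\in\{0,1\}^d$.

\begin{lemma}\label{lem:talbot}
For $\psi\in A(\T^d)$, $\vartheta\in\T^d$ and $p\in\{0,1\}^d$,
\[
\cQ\psi(\vartheta+\pi p)=\Big(\frac{1-i}2\Big)^di^{\#p}\sum_{q\in\{0,1\}^d}(-1)^{p\cdot q}\,i^{\#q}\,\psi(\vartheta+\pi q).
\]
\end{lemma}

\begin{proof}
For $k\in\Z$ one has $(-i)^{k^2}=\frac{1-i}2(1+i(-1)^k)$. Taking the product over the coordinates gives $\cQ\psi(\theta)=(\frac{1-i}2)^d\sum_{q'}i^{\#q'}\psi(\theta+\pi q')$. Substitute $q'=p+q$ modulo $2$, for which $\#q'=\#p+\#q-2p\cdot q$.
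\end{proof}

A phase followed by a Hadamard transform is also the structure of commuting quantum circuits \cite{BJS11}. The next proof uses two further ideas from complexity theory: isolating a preimage by a random linear map \cite{VV86,IL89}, and reading a vector from its parities \cite{GL89}.

\subsection{Construction of the phase}

\begin{prop}\label{prop:invert}
Let $h:\{0,1\}^m\to\{0,1\}^l$ be $\kappa$-local, $d\ge2m+l+2$ and $\delta\in(0,\frac14]$. There is $G:\T^d\to\R$ with
\begin{equation}\label{Gbounds}
\|G\|_A\le C_\kappa\,d\log^{\kappa+1}(1/\delta),\qquad[G]\le C_\kappa(d/\delta)^2,
\end{equation}
and with the following property. Let $\Psi:[0,2\pi]^d\to\mathbb C$ be continuous and satisfy
\begin{equation}\label{Psi}
\|\Psi-\cQ e^{iG}\|\le\frac{e^{-2\delta d}}{8d}.
\end{equation}
Then there is $\vartheta\in[0,\pi)^d$ such that, if a circuit of size $s$ computes $\Psi(\vartheta+\pi p)$ within $1/(8d)$ for every $p\in\{0,1\}^d$, then $\Inv(h)\le(ds)^C$. The constant $C$ is absolute.
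\end{prop}

\begin{proof}
Sums of binary vectors are taken modulo $2$.

\medskip
\noindent{\bf Step 1: Isolation.} By the pigeonhole principle, there is $j\in\{2,\dots,m+2\}$ such that
\[
Z=\{z:\ 2^{j-2}\le|h^{-1}(h(z))|<2^{j-1}\}
\]
has at least $2^m/(m+1)$ elements. For a binary $j\times m$ matrix $\mathsf M$ with rows $\mathsf M_k$, put
\[
\tilde h(z)=(\mathsf Mz,\ h(z),\ 0)\in\{0,1\}^{d-m},
\]
where the last block consists of $d-m-j-l\ge0$ zeros. Call $z\in Z$ \emph{isolated} if it is the only preimage of $\tilde h(z)$. For a uniformly random $\mathsf M$ and $z'\ne z$, one has $\mathsf Mz'=\mathsf Mz$ with probability $2^{-j}$. So each $z\in Z$ is isolated with probability at least $\frac12$. Fix $\mathsf M$ for which at least $2^m/(2(m+1))$ points are isolated.

\medskip
\noindent{\bf Step 2: The phase.} Let $\bit(x)=\lfloor x/\pi\rfloor\bmod2$, and call $x\in\R$ \emph{good} if $\operatorname{dist}(x,\pi\Z)>\pi\delta/2$. Let $\chi$ be obtained by convolving $\bit$ twice with the uniform probability density on $[-\pi\delta/4,\pi\delta/4]$. Then $\chi=\bit$ at good points, and $|\hat\chi(k)|\le C|k|^{-1}\min\{1,(\delta k)^{-2}\}$ for $k\ne0$. Consequently, for $\zeta\in\Z^d\setminus\{0\}$,
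\begin{equation}\label{chi}
\|\chi(\zeta\cdot\theta)\|_A\le C\log(1/\delta),\qquad[\chi(\zeta\cdot\theta)]\le C|\zeta|/\delta .
\end{equation}
The first bound is independent of $\zeta$, so a long parity costs no more than a single bit.

Let $P_k$ be the real multilinear polynomial equal to the $k$-th output of $h$ on $\{0,1\}^m$. It involves at most $\kappa$ variables and has coefficients of modulus at most $2^\kappa$. For $\theta=(\alpha,\beta)\in\T^m\times\T^{d-m}$ define
\[
G(\theta)=\pi\sum_{k=1}^j\chi(\beta_k)\,\chi(\beta_k+\mathsf M_k\cdot\alpha)+\pi\sum_{k=1}^l\chi(\beta_{j+k})\,P_k\big(\chi(\alpha_1),\dots,\chi(\alpha_m)\big)-\frac\pi2\sum_{k=1}^d\chi(\theta_k).
\]
The bounds \eqref{Gbounds} follow from \eqref{algebra} and \eqref{chi}.

\medskip
\noindent{\bf Step 3: Choice of $\vartheta$.} Call $\vartheta=(\alpha,\beta)\in[0,\pi)^d$ \emph{regular} if its coordinates and the numbers $\beta_k+\mathsf M_k\cdot\alpha$, $k\le j$, are all good. Let $\vartheta$ be uniform. Each $\alpha_k$ is good with probability $1-\delta$. Given $\alpha$, the $\beta_k$ are independent, and each meets its one or two conditions with probability at least $1-2\delta$. So $\vartheta$ is regular with probability at least $(1-2\delta)^d\ge e^{-4\delta d}$.

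The cubes $[0,\pi)^d+\pi p$ partition $[0,2\pi)^d$. By \eqref{Psi}, some regular $\vartheta$ therefore satisfies
\[
2^{-d}\sum_p|(\Psi-\cQ e^{iG})(\vartheta+\pi p)|^2\le(8d)^{-2}.
\]
Fix this $\vartheta$, and let $\tilde\Psi(p)$ be the output of a circuit as in the statement. Then
\begin{equation}\label{mse}
2^{-d}\sum_p|\tilde\Psi(p)-\cQ e^{iG}(\vartheta+\pi p)|^2\le(4d)^{-2}.
\end{equation}

\medskip
\noindent{\bf Step 4: The values of $\cQ e^{iG}$.} Let $q=(z,\omega)\in\{0,1\}^m\times\{0,1\}^{d-m}$. Goodness is invariant under translation by $\pi$. At the point $\vartheta+\pi q$, the function $\chi(\theta_k)$ thus equals $q_k$. The $k$-th product in the first sum defining $G$ is an integer congruent modulo $2$ to
\[
\omega_k\big(\mathsf M_k\cdot z+1+\bit(\beta_k+\mathsf M_k\cdot\alpha)\big),
\]
where we used $\omega_k^2=\omega_k$. Hence there is $o\in\{0,1\}^{d-m}$, independent of $q$, with
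\[
e^{iG(\vartheta+\pi q)}=i^{-\#q}(-1)^{\omega\cdot(\tilde h(z)+o)}.
\]
Write $p=(b,y+o)$ with $b\in\{0,1\}^m$. Applying Lemma \ref{lem:talbot} and summing over $\omega$, we find
\[
\cQ e^{iG}(\vartheta+\pi p)=\gamma_p\,\Sigma(b,y),\qquad\Sigma(b,y)=\sum_{z:\ \tilde h(z)=y}(-1)^{b\cdot z},\qquad\gamma_p=\Big(\frac{1-i}2\Big)^di^{\#p}\,2^{d-m}.
\]
Put $\tilde\Sigma(b,y)=\operatorname{Re}(\tilde\Psi(p)/\gamma_p)$. Its sign is computed by a circuit of size $(ds)^{O(1)}$. Since $|\gamma_p|^2=2^{d-2m}$, inequality \eqref{mse} gives
\begin{equation}\label{mse2}
\sum_{b,y}|\tilde\Sigma(b,y)-\Sigma(b,y)|^2\le\frac{4^m}{16d^2}.
\end{equation}

\medskip
\noindent{\bf Step 5: Decoding.} Call $(b,y)$ \emph{bad} if $|\tilde\Sigma(b,y)-\Sigma(b,y)|\ge1$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors. By \eqref{mse2} and averaging, we can fix $b$ such that the number of $y$ for which one of $(b,y),(b+\mathbf e_1,y),\dots,(b+\mathbf e_m,y)$ is bad is at most
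\[
\frac{(m+1)2^m}{16d^2}\le\frac{2^m}{4(m+1)} .
\]
Let $Z'$ be the set of isolated points $z'$ for which $\tilde h(z')$ is not such a $y$. The map $\tilde h$ is injective on isolated points, so $|Z'|\ge2^m/(4(m+1))$ by Step 1.

For $z'\in Z'$ and $y=\tilde h(z')$ we have $\Sigma(b',y)=(-1)^{b'\cdot z'}$ for all $b'$. Therefore $z'_k=1$ exactly when $\tilde\Sigma(b,y)$ and $\tilde\Sigma(b+\mathbf e_k,y)$ have opposite signs. This defines a circuit $\mathcal D$ of size $(ds)^{O(1)}$ with $\mathcal D(\tilde h(z'))=z'$ for all $z'\in Z'$.

Finally, let $z\in\{0,1\}^m$ and $v\in\{0,1\}^j$ be uniform and independent. The events $\{(v,h(z),0)=\tilde h(z')\}$, $z'\in Z'$, are disjoint. Each has probability $2^{-j-m}|h^{-1}(h(z'))|\ge2^{-m-2}$, and on each of them $\mathcal D(v,h(z),0)$ is a preimage of $h(z)$. The success probability is thus at least $1/(16(m+1))\ge1/(32m)$. Fixing the best value of $v$ completes the proof.
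\end{proof}

\section{Lower bounds: the general case}\label{sec:lower}

\subsection{Proof of Theorem \ref{MT4}}

\noindent{\bf Step 1: The hard instance.} Let $G$ and $C_\kappa$ be given by Proposition \ref{prop:invert}. By \eqref{conditions} and \eqref{Gbounds}, we have $\|G\|_A\le n$ and $[G]\le C_\kappa X^{2/3}\le X$ if $X_0$ is large. Proposition \ref{prop:extract} provides $\Lambda$, $\lambda_k$, $u_k$ and $t_k$.

Let $s_k$ be the infimum of the sizes of networks within $X^{-85}$ of $u_k(t_k)$ in the norm $\|\cdot\|_{\Omega_{t_k}}$. It is finite, because networks are dense in $L^2$ of a bounded set. We choose the data and the time of an index $k$ for which $s_k$ is largest. Let $\Phi$ approximate this instance within $X^{-85}$. Then for every $k$ there is a network $\Phi_k$ with
\[
\|u_k(t_k)-\cR(\Phi_k)\|_{\Omega_{t_k}}\le X^{-85},\qquad\size(\Phi_k)\le\size(\Phi)+1 .
\]

\medskip
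\noindent{\bf Step 2: Approximation of $\cQ e^{iG}$.} Each $\Omega_{t_k}$ contains a ball of radius $\min\{T_0,\frac12\}$, while $\Lambda=X^{14}$ and $d\le X^{1/3}$. So Lemma \ref{lem:cell} applies to $u_k(t_k)-\cR(\Phi_k)$ and gives a vector $\nu_k\in\Z^d$. Define
\[
\Psi(\theta)=\lambda_0+\sum_{k=1}^N\lambda_k\,\cR(\Phi_k)\Big(\frac{\theta+2\pi\nu_k}\Lambda\Big),\qquad\theta\in[0,2\pi]^d .
\]
Since $u_k$ is $\frac{2\pi}\Lambda$-periodic,
\[
\|\Psi-\cQ e^{iG}\|\le X^{-1}+\sqrt2\,X^{83-85}\le2X^{-1}.
\]
By \eqref{conditions}, $de^{2\delta d}\le X^{1/3+1/2}$. Hence \eqref{Psi} holds if $X_0$ is large.

\medskip
\noindent{\bf Step 3: The circuit.} Let $\vartheta$ be given by Proposition \ref{prop:invert}. The points $(\vartheta+\pi p+2\pi\nu_k)/\Lambda$ lie in the closure of $\Omega_{t_k}$, so their coordinates are bounded by $\max\{1,T\}$. Apply Lemma \ref{lem:round} to each $\Phi_k$ with $s=X+\size(\Phi)$. Add the outputs, with the coefficients $\lambda_k$ rounded to $O(s^2)$ digits. The result is within $X^{84}2^{-s}\le1/(8d)$ of $\Psi(\vartheta+\pi p)$. The circuit has size $(X\size(\Phi))^{O(1)}$, with an absolute exponent. Proposition \ref{prop:invert} gives the bound on $\Inv(h)$. \qed

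\subsection{Computation of DNN sizes}

\begin{proof}[Proof of Theorem \ref{MT1}(2) and (3)]
Let $r,B,T_0,T$ be as in Definition \ref{def:tract}, and put $\rho=r/e$. We use tractability with $K=X^{28}$ and $\varepsilon=X^{-85}$ in Theorem \ref{MT4}. Since $d\le X$, there is $B'$, depending only on $B$, such that
\begin{equation}\label{key}
\Inv(h)\le X^{B'}\qquad\hbox{whenever \eqref{conditions} holds.}
\end{equation}
In particular, $B'$ does not depend on $\delta$.

Suppose Assumptions \ref{ass}(b). Fix $\delta\in(0,\frac14]$ so small that $e^{4\delta(a+4)}\le2^{\gamma/(2B')}$. For large $n$ choose
\[
m=\Big\lfloor\frac n{C_\kappa(a+4)\log^{\kappa+1}(1/\delta)}\Big\rfloor,\qquad h=h_m,\qquad d=(a+4)m,\qquad X=\big\lceil2^{\gamma m/(2B')}\big\rceil .
\]
All conditions in \eqref{conditions} hold, except possibly $|c_n(\rho)|\ge1/X$. On the other hand $X^{B'}<2^{\gamma m}\le\Inv(h_m)$. By \eqref{key}, we must have $|c_n(\rho)|<1/X$ for all large $n$. Since $m$ grows linearly in $n$, the coefficients decay exponentially. Lemma \ref{lem:cheb}(i) shows that $F$ is real analytic on $(-\rho,\rho)$.

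Suppose Assumptions \ref{ass}(a), and fix an integer $s\ge4$. For large $n$ choose
\[
m=\lfloor n^{1/(2a)}\rfloor,\qquad h=h_m,\qquad d=5m^a\le5\sqrt n,\qquad\delta=1/d,\qquad X=n^s .
\]
Again all conditions hold except possibly $|c_n(\rho)|\ge1/X$, and $X^{B'}<\Inv(h_m)$. Thus $|c_n(\rho)|<n^{-s}$ for all large $n$, and Lemma \ref{lem:cheb}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT2}]
Given a large $d$, take $\delta=1/d$ and $h=h_m$. Here $m=\lfloor d/(a+4)\rfloor$ under (b), and $m=\lfloor(d/5)^{1/a}\rfloor$ under (a).

For (1), apply Lemma \ref{lem:cheb}(iii) with $N=\lceil C_\kappa d\log^{\kappa+1}d\rceil$. It gives $\rho=N^2\le d^3/e$ and $n\ge N$ with $|c_n(\rho)|\ge d^{-7}$. So \eqref{conditions} holds with $X=d^7$.

For (2), take $\rho=r/e$. By Lemma \ref{lem:cheb}(ii), there are $s\in\N$ and infinitely many $n$ with $|c_n(\rho)|\ge n^{-s}$. For large such $n$, \eqref{conditions} holds with $d=\lceil\sqrt n\,\rceil$ and $X=d^{2s+6}$.

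In both cases $X$ is a fixed power of $d$, and Theorem \ref{MT4} gives
\[
\size(\Phi)\ge X^{-1}\Inv(h_m)^{1/C_0}.
\]
This is exponential in $d$ under (b), and superpolynomial under (a). In particular, if $F$ is not affine, the equation is not tractable for large data.

If $F$ is affine, the Fourier modes decouple. Gr\"onwall's inequality in $A(\T^d)$ then gives $u(t)\in\cA_d(K,C_{L,T}R)$ for $R\ge1$ and $t\le T$. Lemma \ref{lem:shallow} shows tractability for large data.
\end{proof}

\section{Nonlinear Schr\"odinger equations}\label{sec:NLS}

We prove Theorem \ref{MT3}, with $L$ as in \eqref{Lip}. Since $e^{it\Delta}$ is unitary, the Duhamel form of \eqref{NLS} has a unique global solution in $L^2(\T^d)$.

\medskip
\noindent{\bf Step 1: The analytic case.} The algebra $A_K$ is stable under taking real and imaginary parts, and $e^{it\Delta}$ is an isometry of $A_K$. The argument of Appendix \ref{sec:analytic} applies, with a power series in $(\operatorname{Re}u,\operatorname{Im}u)$.

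\medskip
\noindent{\bf Step 2: Delayed nonlinearity.} Put $\mu=\Lambda^{-2}$ and $\sigma=\Lambda^{-1}$. The function $u(t,x)=U(\Lambda^2t,\Lambda x)$ solves the equation in \eqref{NLS} if $i\partial_\tau U+\Delta U=\mu F(U)$. Let $f$ be a complex trigonometric polynomial of frequency at most $K$ with $\|f\|_A\le R$, and put $v(\tau)=e^{i\tau\Delta}f$. Let $U$ and $V$ solve the rescaled equation with data $f$ and $v(\sigma)$.

By Gr\"onwall's inequality, $U(\tau)$ and $V(\tau-\sigma)$ stay within $C_L\mu(1+R)$ of $v(\tau)$ in $L^2$ up to $\tau=\pi/2$. Subtracting their Duhamel formulas gives
\[
U(\tfrac\pi2)-V(\tfrac\pi2-\sigma)=-i\mu\int_0^\sigma e^{i(\frac\pi2-s)\Delta}F(v(s))\,ds+E,\qquad\|E\|\le C_L\mu^2(1+R).
\]
Moreover $\|v(s)-f\|\le sK^2R$, and
\[
\|(e^{-is\Delta}-1)F(f)\|\le\sqrt{2s}\,\|\nabla (F(f))\|\le\sqrt{2s}\,LKR .
\]
Therefore
\begin{equation}\label{delayNLS}
\big\|i\Lambda^3\big(U(\tfrac\pi2)-V(\tfrac\pi2-\sigma)\big)-\cQ F(f)\big\|\le C_L(1+R)K^2\Lambda^{-1/2}.
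\end{equation}

\medskip
\noindent{\bf Step 3: Harmonics.} Let $c_{n,n'}$ be the Fourier coefficients of $F(\rho\cos\phi+i\rho\cos\phi')$ on $\T^2$. They are even in each index. Suppose $n\ge n'\ge0$ and $n\ge1$; if $n'>n$, exchange the roles of the two angles. With $g=\rho\cos(\phi+G/n)+i\rho\cos\phi'$ and $(\phi,\phi')$ uniform, identity \eqref{harmonic} becomes
\[
c_{n,n'}\,e^{iG}=\E\big[e^{-in\phi-in'\phi'}F(g)\big].
\]
Let $G$ and $X$ be as in Proposition \ref{prop:extract}, with $c_{n,n'}$ in place of $c_n(\rho)$. Then $\|g\|_A\le4\rho$ and $[g]\le3X^2$. We divide the identity by $c_{n,n'}$, apply $\cQ$, and make three approximations. We truncate $g$ at frequency $K=X^5$, replace the expectation by an average of $X^8$ suitable samples, and use \eqref{delayNLS} with $\Lambda=X^{28}$. Each produces an error $O(X^{-2})$.

This proves the analogue of Proposition \ref{prop:extract} for \eqref{NLS}, with $\sum|\lambda_k|\le X^{86}$. The real and imaginary parts of the data lie in $\cA_d(X^{33},4\rho)$, and the times satisfy $0<t_k\le\frac\pi2\Lambda^{-2}\le T$.

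\medskip
\noindent{\bf Step 4: Conclusion.} The proofs of Theorem \ref{MT4} and of Theorem \ref{MT1}(2),(3) use the equation only through Proposition \ref{prop:extract}. We repeat them with $\rho=r/4$ and accuracy $X^{-88}$. The threshold for $n$ in those proofs does not depend on $n'$. Hence $c_{n,n'}$ decays exponentially in $\max\{|n|,|n'|\}$ under (b), and faster than every power under (a). So $F(\rho\cos\phi+i\rho\cos\phi')$ is analytic, respectively smooth, on $\T^2$. The same then holds for $F$ on the square $(-\rho,\rho)^2$. \qed

\end{document}
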